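# Sharp Tolerances for the Proximal and Alternating Multiplier Methods with Approximate Minimization

Claude

*Autonomous unpublished manuscript*

**I. Introduction.** Nguyen Dinh Hoa [1, Proposition 3.1] proved that a locally Q-linearly convergent multiplier method with a continuous update remains locally convergent if the minimization errors are small and tend to zero, however slowly. For a general convex program the exact step is only nonexpansive, and that argument does not apply. The convergence theorems of Rockafellar [2], [3] for the proximal multiplier method, and of Eckstein and Bertsekas [4] for the alternating one (ADMM), require summable errors.

Rates under summability conditions are given in [5]. For bounded iterates and errors $O(k^{-\gamma})$, $1/2<\gamma<1$, Bravo, Cominetti and Pavez-Signé [6] obtained the residual bound $O(k^{1/2-\gamma})$. Persistent errors were studied under boundedness assumptions in [7] and after Tikhonov regularization in [8]. The effect of errors on Douglas–Rachford objective values is estimated in [9].

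Here we determine how fast the tolerances $\varepsilon_k$ must decrease for the Kuhn–Tucker residual to tend to zero. We treat both methods with a fixed penalty and nonincreasing tolerances, on finite-dimensional convex programs that have a saddle point. The answer (Theorem 3.1) is as follows.

| Solution set and multiplier set | Necessary and sufficient for the whole class | Residual bound for $\varepsilon_k=k^{-\gamma}$, $0<\gamma<1$ |
|---|---|---|
| both bounded | $\varepsilon_k\to0$ | $k^{-\gamma/2}$ |
| at least one bounded | $\varepsilon_k=O(k^{-1/3})$ | $k^{-\min(\gamma,\,3\gamma-1)/2}$ |
| arbitrary | $\varepsilon_k=O(k^{-1/2})$ | $k^{1/2-\gamma}$ |

Each bound in the last column is sharp along subsequences whenever the condition in the middle column holds.

The second row is the principal result. It covers every problem in our setting that satisfies Slater's constraint qualification, and it admits errors that are not even square summable. It also shows that asymptotically exact minimization can leave the constraint violated by a fixed amount infinitely often, even when the multiplier is unique. In the last two rows the iterates may be unbounded, and we make no claim about their convergence or about objective values.

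**II. The multiplier methods.** Consider the problem

$$\text{(1)}\qquad \text{minimize } f(x)\quad\text{subject to}\quad g_i(x)=0\ \ (i\le m_0),\qquad g_i(x)\le0\ \ (m_0<i\le m).$$

Here $f:R^n\to R\cup\{+\infty\}$ is closed, proper and convex, the equality constraints are affine, and the others are finite and convex. Let $\Pi$ be the projection onto $\mathcal K=R^{m_0}\times R_+^{m-m_0}$, and put

$$F(x,u)=f(x)+\langle u,g(x)\rangle\quad(u\in\mathcal K),\qquad L(x,u,C)=f(x)+\frac{|\Pi(u+Cg(x))|^2-|u|^2}{2C}.$$

An *$\varepsilon$-minimizer* of a function is a point at which it has a subgradient of norm at most $\varepsilon$. The tolerances $\varepsilon_k$ are always positive and nonincreasing.

DEFINITION 2.1. (Proximal Multiplier Method)

Step 1. Choose $x^0,u^0$ and set $k=1$.

Step 2. Find an $\varepsilon_k$-minimizer $x^k$ of $L(x,u^{k-1},C)+|x-x^{k-1}|^2/(2C)$.

Step 3. Set $u^k=\Pi(u^{k-1}+Cg(x^k))$, increase $k$ and return to Step 2.

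The second method applies to the problem

$$\text{(2)}\qquad \text{minimize } f_1(x)+f_2(\xi)\quad\text{subject to}\quad x-\xi=0,$$

where $f_1,f_2$ are closed, proper and convex on $R^n$.

DEFINITION 2.2. (Alternating Multiplier Method)

Step 1. Choose $\xi^0,u^0$ and set $k=1$.

Step 2. Find an $\varepsilon_k$-minimizer $x^k$ of $f_1(x)+\langle u^{k-1},x\rangle+\frac C2|x-\xi^{k-1}|^2$.

Step 3. Find an $\varepsilon_k$-minimizer $\xi^k$ of $f_2(\xi)-\langle u^{k-1},\xi\rangle+\frac C2|x^k-\xi|^2$.

Step 4. Set $u^k=u^{k-1}+C(x^k-\xi^k)$, increase $k$ and return to Step 2.

We assume throughout that the Lagrangian has a saddle point. We write $X^*$ for the set of solutions and $U^*$ for the set of multipliers. Rescaling the data changes the tolerances only by a constant factor, so we take $C=1$.

For the first method put $z^k=(x^k,u^k)$ and let $T$ be the exact step. For the second put $z^k=\xi^k+u^k$ and $Tz=z-J_2z+J_1(2J_2z-z)$, where $J_i$ is the proximal map of $f_i$. Denote the space of $z$ by $\mathcal E$. For $z\in\mathcal E$ write $w=Tz$ and $v=z-Tz$, and use primes for a second point. It is known [3], [4] that $T$ is firmly nonexpansive:

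$$\text{(3)}\qquad \langle v-v',w-w'\rangle\ge0 .$$

Its set of fixed points is $X^*\times U^*$ for the first method and $X^*+U^*$ for the second.

An $\varepsilon$-minimizer in either method is the exact minimizer after the centre of the quadratic term has been moved by at most $\varepsilon$. Nonexpansiveness therefore gives

$$\text{(4)}\qquad |z^k-Tz^{k-1}|\le4\varepsilon_{k-1}\qquad(k\ge2).$$

The *residual* is $r_k=|z^k-Tz^k|$. It measures the violation of the Kuhn–Tucker conditions after one exact step from $z^k$.

Fix a fixed point $z^*$ and put $Q=\langle v,w-z^*\rangle\ge0$. The next lemma, based on perturbational duality [12], records what convexity gives beyond (3).

LEMMA 2.3. *Suppose that $X^*$ or $U^*$ is bounded. There are a function $\varphi:\mathcal E\to R$, a Lipschitz map $s:\mathcal E\to\mathcal E$ and a constant $M\ge1$ such that, for all $z,z'$,*

$$\text{(5)}\qquad \varphi'-\varphi\ge\langle v,w'-w\rangle+\langle s,v'\rangle-\langle s',v\rangle,$$

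$$\text{(6)}\qquad |s|\le M(1+|v|+Q).$$

Proof. We first find a closed proper convex function $P$ on $\mathcal E\times\mathcal E$ and a decomposition $w=\hat x+s$, with both terms Lipschitz in $z$, such that

$$\text{(7)}\qquad (v,s)\in\partial P(\hat x,v).$$

For the first method write $w=(x,u)$ and $v=(a,b)$, and take $\hat x=(x,0)$, $s=(0,u)$. Let $P((x',0),(a',b'))=f(x')$ if $g(x')+b'$ lies in the polar cone $\mathcal K^\circ$, and let $P=+\infty$ at all other points. The exact Steps 2 and 3 give $a\in\partial_xF(x,u)$, $g(x)+b\in\mathcal K^\circ$ and $\langle u,g(x)+b\rangle=0$. Hence

$$P((x',0),(a',b'))\ge F(x',u)+\langle u,b'\rangle\ge f(x)+\langle a,x'-x\rangle+\langle u,b'-b\rangle,$$

which is (7).

For the second method take $\hat x=J_1(2J_2z-z)$, $s=z-J_2z$ and $P(\hat x,v)=f_1(\hat x)+f_2(\hat x+v)$. Then $s\in\partial f_2(\hat x+v)$ and $v-s\in\partial f_1(\hat x)$, which again gives (7).

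Put $\tilde P(s,v)=P^*(v,s)$. Relation (7) is equivalent to $(v,\hat x)\in\partial\tilde P(s,v)$. Moreover, $P(\cdot,0)$ is the constrained objective and $-\tilde P(\cdot,0)$ is the dual function. The pairs $(P,\hat x)$ and $(\tilde P,s)$ may thus be exchanged, and we may assume that the set of minimizers of $\tilde P(\cdot,0)$ is bounded.

With $\varphi=P(\hat x,v)$, the subgradient inequality for (7) is (5).

Write $z^*=\hat x^*+s^*$. Then $s^*$ minimizes $\tilde P(\cdot,0)$, and the subgradient inequality at $(s,v)$ gives

$$\tilde P(s,v)\le\tilde P(s^*,0)+Q+\langle v,\hat x^*\rangle .$$

If (6) fails, there is a sequence with $|s|/(1+|v|+Q)\to\infty$ and $(s-s^*)/|s-s^*|\to e$. For each $t>0$ the points $(s^*,0)+t(s-s^*,v)/|s-s^*|$ tend to $(s^*+te,0)$. By convexity and lower semicontinuity, $s^*+te$ minimizes $\tilde P(\cdot,0)$. This contradicts boundedness. ∎

**III. Convergence with approximate minimization.** We distinguish three classes of problems with a saddle point:

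(a) both $X^*$ and $U^*$ are bounded;

(b) at least one of them is bounded;

(c) no boundedness is assumed.

THEOREM 3.1. *The following statements hold for each of the two methods.*

(i) *We have $r_k\to0$ for every problem of the class and every run if and only if*

$$\text{(a)}\ \ \varepsilon_k\to0,\qquad\text{(b)}\ \ \varepsilon_k=O(k^{-1/3}),\qquad\text{(c)}\ \ \varepsilon_k=O(k^{-1/2}).$$

(ii) *Let $\varepsilon_k=\varepsilon_1k^{-\gamma}$ with $0<\gamma<1$, and put*

$$\text{(a)}\ \ \beta=\gamma/2,\qquad\text{(b)}\ \ \beta=\min(\gamma,3\gamma-1)/2,\qquad\text{(c)}\ \ \beta=\gamma-1/2 .$$

*Then $r_k=O(k^{-\beta})$ in every run. If $\beta\ge0$, then for every positive sequence $\tau_k\to0$ some problem of the class has a run with $r_k\ge\tau_kk^{-\beta}$ for infinitely many $k$.*

*The examples needed in* (i) *and* (ii) *can be taken with $n\le5$.*

This section proves the upper bounds. They use the stopping test only through (4), so they also hold for any other test that implies (4). The examples are given in Section IV.

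Move $z^*$ to the origin, which leaves (3), (5) and (6) unchanged. A subscript $j$ denotes evaluation at $z^j$. With $e_j=z^j-w_{j-1}$ we have

$$w_j=w_{j-1}-v_j+e_j,\qquad r_j=|v_j| .$$

We shall use four consequences of these definitions and (3):

$$\text{(8)}\qquad |w_j|^2+2Q_j+|v_j|^2=|w_{j-1}+e_j|^2,$$

$$\text{(9)}\qquad |v_j|^2+\tfrac12|v_j-v_{j-1}|^2\le|v_{j-1}|^2+2|e_j|^2,$$

$$\text{(10)}\qquad |w_j-w_i|\le|w_{j-1}-w_{i-1}|+|e_j|+|e_i|,$$

$$\text{(11)}\qquad \langle v_i,w_j\rangle\le Q_i+Q_j+|w_i||v_j|.$$

For (9), note that (3) gives $\langle v_j-v_{j-1},v_j\rangle\le\langle v_j-v_{j-1},e_j\rangle$.

Suppose that $\varepsilon_j=O(j^{-\gamma})$ with $0<\gamma<1$. For large $k$ put $\varepsilon=K_0k^{-\gamma}$ and $H=k\varepsilon$. By (4) and (8), the constant $K_0$ can be chosen so that $|e_j|\le\varepsilon$ for $j\ge k/4$ and $|w_j|\le H$ for $j\le k$. Summing (8) gives

$$\text{(12)}\qquad \sum_{t<j\le t'}(2Q_j+|v_j|^2)\le2H|w_t-w_{t'}|+3\varepsilon H(t'-t)\qquad(k/4\le t<t'\le k).$$

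We begin with class (a), where convergence follows from a familiar compactness argument (compare [7]).

PROPOSITION 3.2. *In class* (a), *$\varepsilon_k\to0$ implies $r_k\to0$. If $\varepsilon_k=O(k^{-\gamma})$ with $0<\gamma<1$, then $r_k=O(k^{-\gamma/2})$.*

Proof. Let $D(z)$ be the distance from $z$ to the compact set of fixed points, and fix $\delta>0$. The sequence $D(T^Nz)$ decreases to zero [2]. By Dini's theorem there is an $N$ such that $D(T^Nz)\le\delta/2$ whenever $D(z)\le\delta$.

Any other $z$ is at distance $D(z)-\delta$ from a point with $D=\delta$. Thus $D(T^Nz)\le\max(D(z),\delta)-\delta/2$ for all $z$. For large $k$ we obtain

$$D(z^{k+N})\le\max(D(z^k),\delta)-\delta/4 .$$

Since $\delta$ is arbitrary, $r_k\le D(z^k)\to0$.

In particular, the iterates are bounded. Under the second hypothesis, (8) shows that the sum of $|v_j|^2$ over the last $\lceil1/\varepsilon\rceil$ indices up to $k$ is $O(1)$. One term is therefore $O(\varepsilon)$, and (9) gives $|v_k|^2=O(\varepsilon)$. ∎

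PROPOSITION 3.3. *In class* (c), *if $\varepsilon_k=O(k^{-\gamma})$ with $0<\gamma<1$, then $r_k=o(k^{1/2-\gamma})$.*

Proof. Put $\delta=\varepsilon\sqrt k$. By (12), the mean of $2Q_j+|v_j|^2$ over $k/3<j\le k$ is $O(\varepsilon H)=O(\delta^2)$. Hence $|v_t|=O(\delta)$ for some $t\in(k/3,k/2]$. Summing (9) from $t$ and using the Cauchy–Schwarz inequality, we obtain

$$\sum_{k/2<j\le k}|v_j-v_{j-1}|=O(\varepsilon k).$$

Fix $\eta\in(0,1)$. Among the directions of all the nonzero $v_i$ choose a finite $\eta^2$-net. Applying (11) to its members gives

$$\langle v_j,w_t\rangle\le|v_j|\big(\eta^2H+C_\eta(1+|v_t|+Q_t)\big)\qquad(t\le k),$$

where $C_\eta$ does not depend on $k$. On the other hand, for $h=\lceil\eta\sqrt k\rceil$ and $3k/4<j\le k$,

$$\langle v_j,w_{j-h}\rangle\ge\langle v_j,w_{j-h}-w_j\rangle\ge h|v_j|\Big(|v_j|-\varepsilon-\sum_{j-h<i\le j}|v_i-v_{i-1}|\Big).$$

Combine the two inequalities and average over these $j$. The mean of $|v_j|$ is at most

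$$O(h\varepsilon)+\eta^2H/h+C_\eta\,O(1+\varepsilon H)/h=O(\eta\delta)+o(\delta).$$

Since $\eta$ is arbitrary, this mean is $o(\delta)$. For each fixed $\kappa\in(0,1/4)$, some $j\in(k-\kappa k,k]$ then has $|v_j|=o(\delta)$. By (9), $|v_k|^2\le o(\delta^2)+2\kappa\delta^2$. Let $\kappa\to0$. ∎

For class (b) we need to control the drift of the iterates. The next lemma shows that if $s$ is small on average, then over a long block the iterates move only a bounded multiple of the distance that the errors alone could carry them. Its last step counts separated directions, a device also used for self-contracted curves [10].

LEMMA 3.4. *There are an absolute constant $\theta>0$ and a constant $\Gamma$, depending only on $\dim\mathcal E$, with the following property. Assume* (5). *Let $N\ge1$ and $E\ge4$ be integers, and let $|e_j|\le\varepsilon$ and $|w_j|\le H$ for $t_0\le j\le t_0+EN$. For $1\le i\le E$ put*

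$$B_i=\{t_0+(i-1)N+1,\dots,t_0+iN\},\qquad d_i=\operatorname{diam}\{w_j:\ t_0+(i-1)N\le j\le t_0+iN\}.$$

*If*

$$\text{(13)}\qquad \sum_{j\in B_i}|s_j|\le\theta N(d_i+\varepsilon N)\qquad(1\le i\le E),$$

*then $d_E\le\Gamma(\varepsilon N+H/E)$.*

Proof. All implied constants in this proof are absolute, and $\theta$ is taken sufficiently small. Call a block *large* if $d_i\ge\varepsilon N/\theta$. By (10),

$$\text{(14)}\qquad d_{i+1}\le d_i+2\varepsilon N .$$

In particular, $d_{i+1}\le2d_i$ when $B_i$ is large.

*Averaged subgradients.* Put

$$\zeta=\frac{N(N+1)(N+2)}6,\qquad \pi_h=\frac{(h+1)(N-h)}\zeta\quad(0\le h<N),\qquad \Psi_t=\sum_h\pi_h\varphi_{t-h}.$$

Let $\Phi_i=\Psi_{t_0+iN}$, and let $V_i,W_i,S_i$ be the same averages of $v,w,s$ over $B_i$. The weights sum to one, are unimodal, and do not exceed $2/N$. They are therefore a nonnegative combination of indicators of intervals, with total coefficient at most $2/N$.

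For every interval $I\subset B_i$, telescoping gives

$$\Big|\sum_{j\in I}v_j\Big|\le d_i+\varepsilon N,\qquad \sum_{j\in I}\langle v_j,w_j-W_i\rangle\le\tfrac12d_i^2+\varepsilon Nd_i .$$

Thus a large block has $N|V_i|\le3d_i$, and (13) gives $|S_i|\le3\theta d_i$. Averaging (5) over two large blocks, we obtain

$$\text{(15)}\qquad N(\Phi_b-\Phi_a)\ge N\langle V_a,W_b-W_a\rangle-2d_a^2-18\theta d_ad_b .$$

*Descent.* Let $B_{i-1},B_i,B_{i+1}$ be large, let $t\in B_i$, and put $\lambda(h)=|w_t-w_{t-h}|$. Counting pairs gives

$$\zeta(\Psi_{t-1}-\Psi_t)=\sum_{t-N\le p<j\le t}(\varphi_p-\varphi_j).$$

Apply (5) to each pair. The main term satisfies

$$\langle v_j,w_p-w_j\rangle\ge\tfrac12|w_p-w_j|^2-\tfrac12|w_p-w_{j-1}|^2-3\varepsilon d_{i-1},$$

and this bound telescopes in $j$. In the remaining terms, each vector $s_j$ is multiplied by two sums of consecutive vectors $v$. Each such sum has norm $O(d_{i-1})$. By (13), therefore,

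$$\zeta(\Psi_{t-1}-\Psi_t)\ge\tfrac12\sum_{h=0}^N\lambda(h)^2-O(\theta Nd_{i-1}^2).$$

Let $d_{i+1}=|w_j-w_{j-h_0}|$, where $0\le h_0\le N$. For $0\le h\le N$ insert the point $w_{j-h}$, and use (10) to shift each of the two resulting pairs back until its later index is $t$. This gives

$$d_{i+1}\le\lambda(h)+\lambda(|h-h_0|)+8\varepsilon N .$$

Each value of $|h-h_0|$ occurs at most twice, so the mean of $\lambda(h)$ is at least $d_{i+1}/4$. Summing over $t\in B_i$, we obtain

$$\text{(16)}\qquad N(\Phi_{i-1}-\Phi_i)\ge d_{i+1}^2/16-O(\theta d_{i-1}^2).$$

For $a<E$ define

$$\sigma_a=\sum_{i=a}^Ed_i^2,\qquad \ell_a=\sum_{i=a}^Ed_i,\qquad \Delta_a=W_a-W_{E-1},\qquad G_a=N(\Phi_a-\Phi_{E-1}).$$

Then $|\Delta_a|\le\min(\ell_a,2H)$. If $B_a,\dots,B_E$ are large, (16) and (15) give

$$\text{(17)}\qquad \sigma_a/20-d_a^2\le G_a\le N\langle V_a,\Delta_a\rangle+2d_a^2+\sigma_a/100 .$$

*Some block has small diameter.* Suppose that all blocks are large. Since $d_a\le2H$, (17) implies $\sigma_a\le300Hd_a$. Consequently

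$$1/\sigma_{a+1}-1/\sigma_a\ge d_a^2/\sigma_a^2\ge(300H)^{-2}.$$

For $a=\lfloor E/2\rfloor$ we get $\sigma_{a+1}=O(H^2/E)$, and this sum has at least $E/2$ terms. Thus, whether or not all blocks are large,

$$R_0:=\max\big(\varepsilon N/\theta,\ \min_id_i\big)=O(\varepsilon N+H/E).$$

*The diameter cannot rise through many levels.* Consider the levels $R_l=10^{6l}R_0$, $l\ge1$, for which $3R_l\le d_E$. Let $a=a(l)$ be the least index such that $d_i\ge R_l$ for all $i\ge a$. Then $a>1$, and (14) gives $d_a\le2R_l$ and $E-a\ge1/(2\theta)$. Hence $d_a^2\le8\theta\sigma_a$ and $N|V_a|\le6R_l$. From (17) we obtain

$$\text{(18)}\qquad R_l\ell_a\le\sigma_a\le30N\langle V_a,\Delta_a\rangle\le180R_l\ell_a,\qquad 0\le G_a\le9\sigma_a .$$

Let $l<l'$, $a=a(l)$ and $b=a(l')\ge a$. By (15), with the blocks exchanged, and by (18),

$$N\langle V_b,\Delta_a\rangle\le G_a-G_b+3\sigma_a+N\langle V_b,\Delta_b\rangle\le18\sigma_a\le3240R_l\ell_a .$$

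The vector $NV_b/R_{l'}$ has norm at most $6$. Its scalar product with $\Delta_b/\ell_b$ is at least $1/30$, while its scalar product with $\Delta_a/\ell_a$ is less than $1/60$. So the points $\Delta_{a(l)}/\ell_{a(l)}$ lie in the unit ball and are at mutual distance at least $1/360$.

The number of levels is therefore bounded in terms of $\dim\mathcal E$, and so is $d_E/R_0$. ∎

PROPOSITION 3.5. *In class* (b), *let $\varepsilon_k=O(k^{-\gamma})$. Then $r_k=o(k^{(1-3\gamma)/2})$ if $0<\gamma<1/2$, and $r_k=O(k^{-\gamma/2})$ if $1/2\le\gamma<1$.*

Proof. Put

$$A=1+\varepsilon H,\qquad N=\lceil3MA/(\theta\varepsilon)\rceil,\qquad E=\lfloor k/(2N)\rfloor .$$

Then $H=O(N)$ and $N=o(k)$. Take $E$ consecutive blocks ending at $k$. By (6) and (12),

$$\sum_{j\in B_i}|s_j|\le M(2Hd_i+3AN),$$

so (13) holds. Lemma 3.4 gives $d_E=O(\varepsilon N)=O(A)$.

Write $B=B_E$, and let $\mu$ be the mean of $|s_j|$ on $B$. From (12), (6) and the Lipschitz continuity of $s$ we obtain

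$$\text{(19)}\qquad \frac1N\sum_{j\in B}(Q_j+|v_j|^2)=O(A),\qquad \mu=O(A),\qquad \max_{j\in B}|s_j|=O(A).$$

By (9), also $|v_k|^2=O(A)$.

We next show that $\mu=o(A)$ when $\gamma<1/2$. In this case $A\to\infty$ and $A=o(H)$. It suffices to consider a subsequence of $k$ along which $w_k/H$ tends to some $\bar w$. Fix $i$, average (11) over $j\in B$, and divide by $H$. The limit gives $\langle v_i,\bar w\rangle\le0$. Since this holds for every $i$,

$$\sum_{j\in B}Q_j\le\sum_{j\in B}\langle v_j,w_j-w_k\rangle+\Big\langle\sum_{j\in B}v_j,\ w_k-H\bar w\Big\rangle\le O(A^2)+O(A)\,o(H)=o(AN).$$

The mean of $|v_j|$ is $O(\sqrt A)$, so (6) gives $\mu=o(A)$.

It remains to pass from $\mu$ to the residual. Put $\psi_j=\varphi_j-\varphi(z^*)+\langle s_j,v_j\rangle$. Applying (5) to $z^j$ and $z^*$ in both orders, we get

$$\text{(20)}\qquad -O(A)|v_j|\le\psi_j\le Q_j+O(A)|v_j|\qquad(j\in B).$$

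Applying it to consecutive points, we get

$$\text{(21)}\qquad \psi_{j-1}-\psi_j\ge\tfrac12|v_j|^2-\tfrac12\varepsilon^2-(|s_j|+|s_{j-1}|)\,|v_j-v_{j-1}| .$$

Let $t$ be the first index of $B$, and put

$$\omega_j=(j-t)/N,\qquad Y=\frac1N\sum_{j\in B}\omega_j|v_j|^2 .$$

Multiply (9) by $\omega_j^2$ and sum by parts. By (19),

$$\sum_{j\in B}\omega_j^2|v_j-v_{j-1}|^2=O(Y+\varepsilon A).$$

Now multiply (21) by $\omega_j$ and sum. The left side equals $N^{-1}\sum_{t\le j<k}\psi_j-\omega_k\psi_k$, which is at most $O(A^{3/2})$ by (19) and (20). Since $\sum_B|s_j|^2=O(A\mu N)$, the Cauchy–Schwarz inequality yields

$$Y=O(\varepsilon\sqrt A)+O\big(\sqrt{\varepsilon\mu}\,\sqrt{Y+\varepsilon A}\big).$$

Thus $Y=O(\varepsilon A)$, and $Y=o(\varepsilon A)$ if $\gamma<1/2$.

Fix $\kappa\in(0,1/4)$. One of the last $\lceil\kappa N\rceil$ indices of $B$ has $|v_j|^2\le2Y/\kappa$. By (9),

$$r_k^2\le2Y/\kappa+O(\kappa\varepsilon A).$$

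Hence $r_k^2=O(\varepsilon A)$, and $r_k^2=o(\varepsilon A)$ if $\gamma<1/2$. Finally, $\varepsilon A$ has order $k^{-\gamma}+k^{1-3\gamma}$. ∎

Propositions 3.2, 3.3 and 3.5 give the upper bounds in Theorem 3.1(ii). They also give sufficiency in (i), on taking $\gamma=1/3$ in class (b) and $\gamma=1/2$ in class (c).

**IV. Sharpness of the tolerances.** The Douglas–Rachford iteration for two lines at a small angle is a slowly damped rotation (see [11]). We excite such rotations by small errors and place infinitely many of them in one convex problem.

The variable is $X=(X',X'')$, where $X'=(p,c)\in R\times R^2$, and the constraint is $X''=0$. For the alternating method take $f_1=f$ and let $f_2$ be the indicator of the constraint.

We shall construct points $X^k$ and multipliers $\mu^k=\mu^{k-1}+X''^k$, starting from zero. We shall also construct affine functions $\Lambda_k$ with gradients $(b^k,-\mu^k)$ such that $\Lambda_0=0$ and

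$$\text{(22)}\qquad \Lambda_l(X^k)\le\Lambda_k(X^k)\qquad\text{for all }k,l .$$

Then $f=\sup_l\Lambda_l$ is closed and convex, with $f\ge0=f(0)$. So the origin is a saddle point, and $(b^k,-\mu^k)\in\partial f(X^k)$.

At $X^k$, the function minimized in Definition 2.1 has the subgradient

$$\text{(23)}\qquad (b^k+X'^k-X'^{k-1},\ X''^k-X''^{k-1}).$$

In Definition 2.2 take $\xi^k=(X'^k,0)$ and the multiplier $(0,\mu^k)$. Then Step 3 is exact, and Step 2 has the subgradient (23) with its second component replaced by zero. One sequence thus serves for both methods. We call the norm of (23) its *error*.

LEMMA 4.1. *There is an absolute constant $K\ge1$ with the following property. Let $A,\alpha>0$, put $\rho=\sqrt{A/\alpha}$ and $\delta=\sqrt{A\alpha}$, and suppose that $\rho$ is sufficiently large. There is a real sequence $u^k$, zero outside $0<k<\rho^2$, such that $y^k=u^k-u^{k-1}$, $p^k=\rho y^k$ and $a^k=u^k/\rho$ satisfy*

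$$|u^k|\le A,\qquad |y^k|\le K\delta,\qquad |a^k+p^k-p^{k-1}|+|y^k-y^{k-1}|\le K\alpha .$$

*Moreover, $\max y^k\ge\delta/2$ and $\min y^k\le-\delta/2$.*

Proof. Fix a smooth $\chi:R\to[0,1]$ that vanishes outside $(0,1)$ and equals one on $[1/3,2/3]$. Put $\vartheta(t)=\chi(t/\rho^2)\sin(t/\rho)$ and $u^k=A\vartheta(k)$. Then $\vartheta^{(i)}=O(\rho^{-i})$ for $i\le3$, and $\vartheta''+\vartheta/\rho^2=O(\rho^{-3})$. Taylor's formula gives the bounds. On the middle third of the interval, $y^k=\delta(\cos(k/\rho)+O(1/\rho))$. ∎

The run consists of stages. Stage $j$ has parameters $A_j,\alpha_j$, with $1=\alpha_0\ge\alpha_1\ge\dots$, and a point $c_j\in R^2$. It proceeds as follows.

1. The variable $c$ moves from $0$ to $c_j$ in $\lceil|c_j|/\alpha_j\rceil$ equal steps.
2. With $c=c_j$, the oscillation of Lemma 4.1 is performed. It takes $\lceil A_j/\alpha_j\rceil+1$ steps.
3. The variable $c$ returns to $0$ in the same way, and may rest there for any length of time.

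Outside the oscillations, $p=y=u=a=0$. We write $C_j\ge\max(1,\varepsilon_1)$ for constants that depend only on $j$ and on the earlier stages.

The expression $a^lp^k-u^ly^k$ vanishes unless $l$ and $k$ belong to different oscillations, say the $j$-th and the $i$-th. In that case

$$\text{(24)}\qquad |a^lp^k-u^ly^k|\le K(\delta_jA_i+A_j\delta_i)\le2KA_{\max(i,j)} .$$

The last inequality holds if all $A_j\le1$, as in Example 4.2. It also holds if all $\delta_j\le1$ and $1\le A_1\le A_2\le\dots$, which we require in Examples 4.3 and 4.4.

EXAMPLE 4.2. (Both sets bounded) Let $X''=y$, with multiplier $u$. Take $c_j=(\cos2^{-j},\sin2^{-j})$, and choose $\kappa_j\in(0,1/2]$ such that $\langle c_j,c_i\rangle\le1-2\kappa_j$ for $i\ne j$. Put

$$h_j(c)=\alpha_j(\langle c_j,c\rangle-1+\kappa_j),\qquad h=\max\big(0,\sup_jh_j\big).$$

On the segment $[0,c_j]$ we have $h=\max(0,h_j)$. At step $l$ of stage $j$, let $h_{(l)}$ be one of the functions $0,h_j$ that equals $h$ at $c^l$. Define

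$$\Lambda_l=a^lp-u^ly+h_{(l)}(c),\qquad A_j=\min\Big(1,\ \min_{i<j}\frac{\alpha_i\kappa_i}{2K}\Big).$$

Then $\Lambda_k(X^k)=h(c^k)$. For $i\ne j$,

$$h(c_i)-h_j(c_i)\ge\alpha_i\kappa_i+\alpha_j\kappa_j\ge2KA_{\max(i,j)},$$

so (24) implies (22).

Add to $f$ the indicator of a closed ball containing all the $X^k$. Then $X^*$ is bounded. The set $U^*$ is bounded because $f$ is finite at points with $y$ of both signs. Stage $j$ has errors at most $C_j\alpha_j$ and lasts at most $C_j/\alpha_j$ steps.

For the other two examples, given numbers $R_i>0$, put

$$c_0=0,\qquad c_j=\sum_{i=1}^jR_i(4^{-i},1),\qquad \nu_j=(1,-4^{-j}/2).$$

The product $\langle\nu_j,(4^{-i},1)\rangle$ is at least $4^{-j-1}$ for $i\le j$ and at most $-4^{-j-1}$ for $i>j$. Hence

$$\text{(25)}\qquad \langle\nu_j,c_i-c_j\rangle\le-4^{-j-1}R_{\max(i,j)}\qquad(i\ge0,\ i\ne j).$$

EXAMPLE 4.3. (Unique multiplier) Let $X''=y$ and $R_j=2K4^{j+1}A_j/\alpha_j$. During the $j$-th oscillation put

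$$\Lambda_l=a^lp-u^ly+\alpha_j\langle\nu_j,c-c_j\rangle,$$

and put $\Lambda_l=0$ at all other times. By (24) and (25), $\Lambda_l(X^k)\le0=\Lambda_k(X^k)$.

The function $f$ vanishes at points with $y$ of both signs, so $U^*=\{0\}$. Stage $j$ has errors at most $C_j\alpha_j$ and lasts at most $C_jA_j/\alpha_j^2$ steps.

EXAMPLE 4.4. (No boundedness assumed) Let $X''=(y,\eta)$, with multiplier $(u,\lambda)$. Put

$$R_0=1,\qquad R_j=\Big(1+\frac{A_j}{\alpha_{j-1}}\Big)R_{j-1},\qquad h_j(c)=\alpha_j\Big(1+\frac{4^{j+1}}{R_j}\langle\nu_j,c-c_j\rangle\Big).$$

Then $h_j(c_j)=\alpha_j$. By (25), $h_j(c_i)\le0$ for $i<j$ and $h_j(c_i)\le-A_i$ for $i>j$. Define $h$ and $h_{(l)}$ as in Example 4.2, and set

$$\eta^k=h(c^k),\qquad \lambda^k=\lambda^{k-1}+\eta^k,\qquad \Lambda_l=a^lp-u^ly+\lambda^l\big(h_{(l)}(c)-\eta\big).$$

Before the $j$-th oscillation, wait at $c_j$ until $\lambda\ge2KA_j/\alpha_{j-1}$.

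The last term of $\Lambda_l(X^k)$ is always nonpositive, and it vanishes for $l=k$. Suppose that $l$ lies in oscillation $j$ and $k$ in oscillation $i$. For $i<j$ this term is at most $-\lambda^l\alpha_i\le-2KA_j$. For $i>j$ it is at most $-\lambda^lA_i\le-2KA_i$. Thus (24) again gives (22).

Stage $j$ lasts at most $C_jA_j/\alpha_j$ steps, during which $0\le\eta^k\le\alpha_j$. Hence $\lambda^k\le C_jA_j$ throughout the stage. Since $R_j\ge A_j$, we get $\lambda^k|\nabla h_j|\le C_j\alpha_j$. The errors are therefore at most $C_j\alpha_j$.

Completion of the proof of Theorem 3.1. In every example, some step $t$ of stage $j$ has $|y^t|\ge\delta_j/2$. If $\rho_j\ge4C_j$, then

$$\text{(26)}\qquad r_{t-1}\ge|z^t-z^{t-1}|-C_j\alpha_j\ge\tfrac14\sqrt{A_j\alpha_j}.$$

We choose the stages successively. For stage $j$ we take a large $k$, make the stage last at most $k/3$ steps, and insert a rest beforehand so that it ends at step $k$. Its errors are admissible if $C_j\alpha_j\le\varepsilon_k$. Put $q=2$ for Example 4.3 and $q=1$ for Example 4.4.

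*Necessity in* (i). Suppose that $k\varepsilon_k^{q+1}$ is unbounded. Take

$$\alpha_j=(3C_j/k)^{1/(q+1)},\qquad A_j=1/\alpha_j .$$

All the requirements hold for arbitrarily large values of $k$. Since $\delta_j=1$, the constraint is violated by at least $1/2$ in every stage, and $\limsup r_k\ge1/4$. This settles classes (b) and (c).

For class (a), suppose that $\varepsilon_k\ge\bar\varepsilon>0$. Minimize $p^2/2$ over $(p,y)\in R^2$ subject to $y=0$. The constant run $p=\bar\varepsilon$, $y=u=0$ is admissible and has a positive residual.

*The lower bounds in* (ii). Take $\alpha_j=\varepsilon_k/C_j$. For large $k$, Example 4.2 and (26) give a residual of at least $k^{-\gamma/2}/C_j'$, where $C_j'$ does not depend on $k$. This covers class (a), and class (b) for $\gamma\ge1/2$.

In the remaining cases $1/(q+1)\le\gamma<1/q$. Take $A_j=k\alpha_j^q/(3C_j)$. Then $\delta_j\le1$, while $A_j$ and $\rho_j$ tend to infinity with $k$. Inequality (26) gives a residual of at least $k^{(1-(q+1)\gamma)/2}/C_j'$.

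In each case the residual is at least $k^{-\beta}/C_j'$ at some index between $k/2$ and $k$. Since $\tau_k\to0$, a sufficiently large $k$ in each stage gives the required lower bound. ∎
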